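# Polynomial-Time Rank-One Estimation with Arbitrary Priors and Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a vector $w\in\mathbb R^N$ from a noisy rank-one matrix $\lambda ww^\top+W$. The coordinates of $w$ are independent and each has its own known prior, as happens when they come with features, labels or other side information. It is conjectured that no polynomial-time algorithm is more accurate than the state evolution of message passing predicts. Existing lower bounds either restrict the class of algorithms or treat particular homogeneous priors.

Assuming the partite hypergraphic planted clique conjecture, we prove this prediction for every bounded product prior, up to a factor $N^{\varepsilon}$ in the signal-to-noise ratio (SNR), whenever the entries of the signal are polylogarithmically smaller than the noise. The same assumption determines the threshold for a planted clique that each vertex $j$ joins with a known probability $\pi_j$. Recovery is easy if $\sum_j\pi_j^2\ge 36\log N$ and hard if $\sum_j\pi_j^2\le N^{-\varepsilon}$. As applications, we obtain tight lower bounds against all polynomial-time algorithms for community recovery with vertex features and for semi-supervised sparse classification.

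## 1 Introduction

Many learning tasks amount to finding a low-rank signal in a noisy matrix. Examples include community detection, biclustering, sparse principal component analysis and the clustering of Gaussian mixtures. When the signal is sparse, known efficient algorithms may need an SNR that exceeds the information-theoretic one by a power of the dimension. The matrix is often accompanied by other data, such as vertex features or a few labeled examples, and one would like to know how much of this gap they remove.

The standard prediction comes from approximate message passing, whose accuracy is tracked by a scalar recursion called state evolution. The first fixed point of this recursion is conjectured to give the best accuracy attainable in polynomial time (Lesieur et al., 2017; Lelarge and Miolane, 2019; see Barbier et al., 2020, for sparse priors). The prediction has been proved within restricted classes, namely first-order methods (Celentano et al., 2020) and low-degree polynomials (Montanari and Wein, 2022; Schramm and Wein, 2022; Sohn and Wein, 2025).

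Lower bounds against all efficient algorithms are usually obtained by reduction from planted clique (Berthet and Rigollet, 2013; Ma and Wu, 2015; Brennan et al., 2018). These reductions are tailored to priors that treat all coordinates alike. Side information removes this symmetry, since after conditioning on it the variances of the coordinates may range over many scales. Even for the clique itself, hardness under a general non-uniform prior is a separate conjecture, the secret leakage conjecture of Brennan and Bresler (2020). Can one fixed hardness assumption yield the predicted threshold for all independent priors at once?

We answer this question affirmatively at the level of polynomial exponents. Our assumption is the partite hypergraphic planted clique conjecture, stated in Section 2. We prove three results.

1. For a general product prior, the best polynomial-time accuracy at SNR $\lambda$ lies between the state evolution predictions at $\lambda N^{-\varepsilon}$ and $\lambda N^{\varepsilon}$, for every fixed $\varepsilon>0$.
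2. For planted clique with independent memberships, the hardness predicted by the secret leakage conjecture holds up to a factor $N^\varepsilon$.
3. In sparse recovery with a binary signal, arbitrary coordinatewise side information affects the threshold through one number, the sum of the squared posterior probabilities.

The scope of these results is limited in three ways. The lower bounds are conditional, and the hypergraph conjecture is not known to follow from the ordinary planted clique conjecture. Because of the factor $N^\varepsilon$, they say nothing about priors that do not depend on $N$, where the conjectured gap is a constant factor. Finally, the general lower bound requires individual entries of the signal to be weak. Some such condition is necessary, because strong entries can be found by thresholding even when state evolution stalls.

**Paper organization.** Section 2 defines the model and the hardness assumption. Section 3 gives the algorithm, the lower bound and the extension to planted clique. Section 4 applies them to problems with side information, and Section 5 compares them with earlier results. The proofs are collected in the appendix.

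**Notation.** Logarithms are natural. For vectors, $\|\cdot\|$ is the Euclidean norm, and for matrices it is the operator norm. We write $\cos^2(w,\theta)=\langle w,\theta\rangle^2/(\|w\|^2\|\theta\|^2)$. An event holds with high probability (w.h.p.) if its probability tends to one as $N\to\infty$. Implicit constants may depend on parameters declared fixed.

## 2 State evolution and the hardness assumption

Let $w_j\sim\nu_j$, $j\in[N]$, be independent. Each $\nu_j$ is an explicitly given distribution on polynomially many points of $[-1,1]$, and may depend on $N$. We observe

$$Y=\lambda ww^\top+W.\tag{1}$$

Here $W$ is a GOE matrix: it is symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. The goal is to find a unit vector $\theta$ that is aligned with $w$. If each coordinate comes with its own side information, then $\nu_j$ is the corresponding posterior.

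For $z\sim\mathcal N(0,I_N)$, define

$$\rho=\mathbb E\|w\|^2,\qquad \Psi(t)=\mathbb E\big\|\mathbb E[w\mid \sqrt t\,w+z]\big\|^2 .$$

The function $\Psi$ is continuous, nondecreasing and at most $\rho$. State evolution is the recursion $t\mapsto\lambda^2\Psi(t)$. Its first fixed point and the squared cosine that it predicts are

$$t_*(\lambda)=\inf\{t>0:\lambda^2\Psi(t)\le t\},\qquad Q(\lambda)=\Psi(t_*(\lambda))/\rho .$$

Our assumption is the following form of the $k$-HPC conjecture of Brennan and Bresler (2020). For its non-partite version see Zhang and Xia (2018) and Luo and Zhang (2020).

**Conjecture 1.** *Fix an integer $s\ge2$ and $\gamma>0$. Take $\kappa\le q^{1-\gamma}$ disjoint parts of $q$ vertices each. In the null model, each set of $s$ vertices is a hyperedge independently with probability $1/2$. In the planted model, one vertex is also chosen uniformly from each part, and all $s$-subsets of the chosen vertices are made hyperedges. Then the acceptance probabilities of any polynomial-time test under the two models differ by $o(1)$ as $q\to\infty$.*

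Throughout, including in Conjecture 1, algorithms may be randomized and may take polynomial-length advice that depends only on the input size. This lets us condition on side information and treat it as advice. As is customary in reductions to Gaussian models, we ignore rounding of real numbers. See Ma and Wu (2015) for a treatment of discretization.

## 3 The polynomial-time limit for product priors

### 3.1 Iterated denoising algorithm

Multiplying $Y$ by an estimate $\theta$ gives a noisy observation of $w$ with gain $\lambda\langle w,\theta\rangle$. Denoising this observation gives the next estimate. Our algorithm uses an independent copy of the data in each round and searches over the unknown gains.

Fix $\varepsilon>0$ and put $m=\lceil1/\varepsilon\rceil+3$, $\lambda'=\lambda/\sqrt m$ and $\tau_*=t_*(\lambda N^{-\varepsilon})$. Define

$$\tau_1=\min\{\tau_*,\lambda'^2/8\},\qquad \tau_{i+1}=\min\{\tau_*,N^\varepsilon\tau_i\},$$

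and let $r$ be the first index with $\tau_r=\tau_*$. Let $\mathcal G$ consist of the numbers $\pm\frac{\lambda'}2(1+N^{-3})^l$, $l=0,1,\dots$, of magnitude at most $2\sqrt N$.

**Algorithm 1 (Iterated denoising).**

*Input:* $Y$, the priors, and the parameters above. *Output:* a unit vector.

1. Split $Y$ into copies $Y_i=\lambda'ww^\top+W_i$, $i\in[m]$, with independent noises (Lemma 2). Draw independent $g_1,\dots,g_r\sim\mathcal N(0,I_N)$.
2. For every $j\in[N]$ and every $(b_1,\dots,b_r)\in\mathcal G^r$ with all $b_i^2\ge2\tau_i$, set $\theta_0=e_j$. For $i=1,\dots,r$, compute
$$y=\frac{\sqrt{\tau_i}}{b_i}Y_i\theta_{i-1}+\Big(I-\frac{\tau_i}{b_i^2}(I+\theta_{i-1}\theta_{i-1}^\top)\Big)^{1/2}g_i .$$
Let $\theta_i$ be the normalization of $\mathbb E[w\mid\sqrt{\tau_i}\,w+z=y]$, or $e_1$ if this vector is zero.
3. Among all resulting vectors $\theta_r$, return one that maximizes $\theta_r^\top Y_m\theta_r$.

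**Theorem 1.** *Assume that $\lambda\le1$, that $\lambda\rho/\log N\to\infty$, and that $\|w\|_\infty\ge1/2$ w.h.p. Then Algorithm 1 runs in polynomial time, and w.h.p. its output satisfies*

$$\cos^2(w,\theta)\ge Q(\lambda N^{-\varepsilon})-o(1).$$

The condition on $\|w\|_\infty$ fixes the scale, so that $\lambda$ is the order of the largest signal entry. The condition on $\lambda\rho$ excludes signals whose entire norm is only logarithmic.

### 3.2 Lower bound

Our main result states that a point at which state evolution contracts by a polynomial factor is a barrier for every efficient algorithm.

**Theorem 2.** *Assume Conjecture 1 and fix $\varepsilon>0$. Suppose that $\lambda\le\log^{-4}N$ and that some $t=t(N)>0$ satisfies*

$$\lambda^2\Psi(t)\le N^{-\varepsilon}t.\tag{2}$$

*Then the unit vector $\theta$ returned by any polynomial-time algorithm satisfies w.h.p.*

$$|\langle w,\theta\rangle|\le\sqrt{\Psi(t)}+2\sqrt{(\log N)/\lambda}.\tag{3}$$

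The priors need not be identical, centered, symmetric or sparse. The theorem also covers barriers at intermediate accuracy, where large coordinates can be recovered and small ones cannot. Together, the two theorems give the following characterization.

**Corollary 1.** *Assume Conjecture 1, the conditions of Theorem 1, and $\lambda\le\log^{-4}N$. For every fixed $\varepsilon>0$, squared cosine $Q(\lambda N^{-\varepsilon})-o(1)$ is attainable in polynomial time, and every polynomial-time algorithm has squared cosine at most $Q(\lambda N^{\varepsilon})+o(1)$, both w.h.p.*

The proof of Theorem 2 has two parts. The first generates a centered spike with any prescribed product law. Each coordinate receives a table of independent draws from its law, and the hidden clique selects one entry. The selected entries have exactly the required distribution. The length of a table has to be matched to the variance of its coordinate, and tuples of hypergraph vertices supply all the required lengths simultaneously.

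The second part removes the mean. The terms of $ww^\top$ that involve the mean can be simulated from an additional weak observation of $w$. This observation moves the posterior mean, so a further and weaker observation is needed. Under (2), these observations can be scheduled so that the process ends after a constant number of rounds.

### 3.3 Extension to planted clique

Let each vertex $j\in[N]$ join a set $S$ independently with known probability $\pi_j$. We observe $G(N,1/2)$ with a clique added on $S$. Write $A$ for its $\pm1$ adjacency matrix and put

$$D=\sum_{j=1}^N\pi_j^2.\tag{4}$$

This is the expected overlap of two independent draws of $S$.

**Theorem 3.A.** *If $D\ge36\log N$, then w.h.p. the weighted vote $\{i:\sum_{j\ne i}\pi_jA_{ij}>D/2\}$ equals $S$.*

**Theorem 3.B.** *Assume Conjecture 1 and fix $\varepsilon>0$. If $D\le N^{-\varepsilon}$ and $\sum_j\pi_j\ge\log^2N$, then every polynomial-time algorithm recovers $S$ with probability $o(1)$.*

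For $\pi_j=k/N$ we have $D=k^2/N$, which gives the usual threshold $k\approx\sqrt N$. When the $\pi_j$ take two values, Theorem 3.B already implies hardness of unbalanced bipartite planted clique. To our knowledge, even this special case is not known to follow from the ordinary planted clique conjecture.

## 4 Sparse recovery with side information

### 4.1 A hidden community with vertex features

Let $w\in\{0,1\}^N$ in (1). Suppose that vertex $j$ has a feature $x_j$, with the pairs $(w_j,x_j)$ independent. We condition on the features and set $\pi_j=\Pr[w_j=1\mid x_j]$ and $k=\sum_j\pi_j$.

**Corollary 2.** *Let $\lambda\le\log^{-4}N$, $\lambda k/\log N\to\infty$ and $D=o(k)$. If $\lambda^2D\ge36\log N$, then $w$ can be recovered exactly in polynomial time w.h.p. If $\lambda^2D\le N^{-\varepsilon}$ for a fixed $\varepsilon>0$, then under Conjecture 1 every polynomial-time estimator has $\cos^2(w,\theta)=o(1)$ w.h.p.*

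The condition $D=o(k)$ says that the features alone give no correlation with $w$. For Gaussian features, $D$ has an explicit exponent. For fixed $0<\alpha<1$ and $0<\beta<1-\alpha$, let

$$f(\alpha,\beta)=\begin{cases}2\alpha-1+2\beta,&\beta\le(1-\alpha)/3,\\[2pt] \alpha-\dfrac{(1-\alpha-\beta)^2}{4\beta},&\beta>(1-\alpha)/3.\end{cases}$$

Note that $f<\alpha$.

**Lemma 1.** *Let $w_j\sim\mathrm{Bernoulli}(N^{\alpha-1})$ and $x_j\sim\mathcal N(\sqrt{2\beta\log N}\,w_j,1)$, independently over $j$. Then w.h.p. $D\le N^{f+o(1)}$, and $D=N^{f+o(1)}$ if $f>0$. If the nonzero $w_j$ are given independent uniform signs, the same holds for $D=\sum_j\Pr[w_j\ne0\mid x_j]^2$ and for $D'=\sum_j\mathbb E[w_j\mid x_j]^2$.*

Thus a clique of size about $N^\alpha$ with such features is easy to find if $f>0$, and under Conjecture 1 it is hard if $f<0$. The boundary is

$$\beta=(1-\sqrt\alpha)^2\quad(\alpha\le1/4),\qquad \beta=1/2-\alpha\quad(1/4\le\alpha<1/2).$$

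This is the sparse detection boundary of Ingster (1997) and Donoho and Jin (2004), which here becomes a computational threshold for exact recovery. The vote is carried by the vanishing fraction of clique vertices whose features lie far above their mean.

### 4.2 Semi-supervised classification

An example is $x=y\,a\,v+z\in\mathbb R^p$, where $y$ is a uniform sign and $z\sim\mathcal N(0,I_p)$. Let $k=p^\alpha$ and $a=c_0/\sqrt k$ for a fixed $c_0>0$. The coordinates of $v$ are independent. Each equals $+1$ or $-1$ with probability $k/(2p)$ apiece, and is zero otherwise. The learner receives $\lceil2\beta a^{-2}\log p\rceil$ labeled examples and $n$ unlabeled ones. Write $f_+=\max\{f(\alpha,\beta),0\}$.

**Corollary 3.** *Fix $\varepsilon>0$. If $n\le p^{2\alpha-f_+-\varepsilon}$, then under Conjecture 1, w.h.p. every polynomial-time estimator has $\cos^2(v,\theta)=o(1)$, and every classifier that is trained and evaluated in polynomial time has accuracy at most $1/2+o(1)$. The exponent is tight: if $n\ge p^{2\alpha-f_++\varepsilon}$, then the support of $v$ can be recovered exactly in polynomial time w.h.p.*

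## 5 Relation to previous works

### 5.1 Lower bounds for restricted algorithms

Celentano et al. (2020) bound the accuracy of first-order methods by state evolution, allowing side information. Montanari and Wein (2022) do so for polynomials of constant degree. Both results concern fixed priors and have sharp constants. Schramm and Wein (2022) and Sohn and Wein (2025) allow growing degrees for specific models, including planted submatrix. Li (2026) derives recovery lower bounds for such models from the low-degree heuristic. Theorem 2 gives up sharp constants, but it applies to all efficient algorithms and all bounded product priors under one explicit hardness assumption.

Azar and Nadler (2024) study the model of Section 4.2 with a support of fixed size and $\alpha<1/2$. Their algorithm needs about $p^{1-\beta}$ unlabeled examples. They prove a low-degree lower bound when $\beta<1/2-\alpha$, and conjecture hardness throughout the range $k\ll n\ll\min\{k^2,p^{1-\beta}\}$. For independent coordinates, Corollary 3 identifies the part of this range that is hard.

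### 5.2 Average-case reductions

The closest reductions are those of Brennan and Bresler (2020) and Bresler and Jiang (2023). The former take several non-uniform versions of planted clique as assumptions. The latter obtain a gap between detection and recovery for the homogeneous planted dense subgraph problem, without reaching the conjectured recovery threshold. Neither treats general coordinatewise priors.

Several of our tools come from this literature.

- Converting bits to Gaussians and splitting Gaussian observations follow Ma and Wu (2015) and Brennan et al. (2018).
- Applying a contraction and then restoring isotropic noise is the Bernoulli rotation of Brennan and Bresler (2020). Bresler and Jiang (2023) used it with a random centered matrix.
- Treating tuples as vertices is the usual unfolding of a tensor, and guessing a few clique vertices goes back to Alon et al. (1998).
- Our removal of the mean is related to the conditioning argument of Bolthausen (2014) and to stochastic localization (Eldan, 2020).

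Theorem 3.A is a weighted form of the degree test of Kučera (1995). The new ingredients are the tables of several lengths in Lemma 7 and the schedule of observations in Lemmas 8 and 9.

## Appendix A: Proofs

We equip the symmetric matrices with the Frobenius inner product. A standard Gaussian $Z$ on this space has covariance $\mathrm{Id}$, and a GOE matrix is distributed as $\sqrt2Z$. We write TV for total variation distance. We first record four known facts.

**Lemma 2 (Gaussian operations).**

(a) *A centered Gaussian with known covariance $C\preceq c\,\mathrm{Id}$ can be completed to one with covariance $c\,\mathrm{Id}$ by adding independent noise.*

(b) *From $M+W$ one can generate $M/\sqrt m+W_i$, $i\in[m]$, with independent GOE matrices $W_i$, without knowing $M$.*

(c) *Shifting a standard Gaussian by a vector $h$ changes its law by at most $\|h\|/2$ in TV.*

For (b), append $m-1$ fresh GOE matrices and mix the $m$ matrices by an orthogonal matrix whose first column is constant. Part (c) follows from Pinsker's inequality.

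**Lemma 3 (Guo et al., 2011).** *For $t>0$, $\ \Psi'(t)=\sum_j\mathbb E\big[\mathrm{Var}(w_j\mid\sqrt t\,w_j+z_j)^2\big]$.*

**Lemma 4 (Matrix Bernstein; Tropp, 2012).** *Let $B$ be a $d_1\times d_2$ matrix with independent centered entries of magnitude at most $2$. If the variances sum to at most $V$ in every row and every column, then*

$$\Pr[\|B\|\ge x]\le(d_1+d_2)\exp\Big(-\frac{x^2}{2V+4x/3}\Big).$$

**Lemma 5 (Diaconis and Freedman, 1980).** *For an urn with $M$ balls of two colors, the color sequences of $n\le M$ draws with and without replacement are within TV distance $4n/M$.*

### A.1 Proof of Theorem 1

Since $\Psi\le N$, we have $\tau_*\le\lambda^2N$, and so $r\le m-1$ for large $N$. The assumptions imply $\rho\to\infty$ and $\lambda\ge1/N$. Hence $|\mathcal G|=O(N^3\log N)$, and there are polynomially many branches.

Let $\mu=\mathbb E[w\mid\sqrt\tau\,w+z]$. Each of $\langle w,\mu\rangle$ and $\|\mu\|^2$ is a sum of independent terms, with total mean $\Psi(\tau)$ and variance at most $\Psi(\tau)$. By Chebyshev's inequality, if $\Psi(\tau)\to\infty$ then w.h.p.

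$$\langle w,\mu/\|\mu\|\rangle^2=(1+o(1))\Psi(\tau).\tag{5}$$

Similarly, $\|w\|^2=(1+o(1))\rho$ w.h.p.

We follow one branch, chosen with knowledge of $w$. It starts at a coordinate $j$ with $|w_j|\ge1/2$. In round $i$ put $b=\lambda'\langle w,\theta_{i-1}\rangle$, and call the round good if $|b|\ge\lambda'/2$ and $b^2\ge2\tau_i$. Round 1 is good. In a good round, let $b_i$ be the grid point with the sign of $b$ and the least magnitude that is at least $|b|$.

Given $w$ and the earlier rounds, $W_i\theta_{i-1}\sim\mathcal N(0,I+\theta_{i-1}\theta_{i-1}^\top)$. Therefore $y\sim\mathcal N((b/b_i)\sqrt{\tau_i}\,w,I)$. Since $|b/b_i-1|\le N^{-3}$, this law is within TV distance $N^{-2}$ of $\mathcal N(\sqrt{\tau_i}\,w,I)$. Thus (5) applies to $\theta_i$.

If $i<r$, then $\lambda'^2/8\le\tau_i<\tau_*$, and the definition of $\tau_*$ gives

$$\Psi(\tau_i)>N^{2\varepsilon}\tau_i/\lambda^2\ge N^{2\varepsilon}/(8m).$$

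By (5), w.h.p. the next round has $b^2\ge(1-o(1))N^{2\varepsilon}\tau_i/m$ and is good. In the last round we obtain $\langle w,\theta_r\rangle^2\ge\Psi(\tau_*)-o(\rho)$. This follows from (5) when $\Psi(\tau_*)\ge\sqrt\rho$, and is trivial otherwise.

All candidates are independent of $W_m$, so w.h.p. they all satisfy $|\theta^\top W_m\theta|=O(\sqrt{\log N})$. The final selection therefore loses at most $O(\sqrt{\log N}/\lambda)=o(\rho)$ in $\langle w,\theta\rangle^2$. ∎

### A.2 Proof of Theorem 2

We first turn a hypergraph into a matrix with blocks of several sizes. Given $\varepsilon\in(0,1)$, set

$$q=\lceil N^{\varepsilon/4}\rceil,\quad J=\lceil4/\varepsilon\rceil+1,\quad s=2J+1,\quad \kappa=\lfloor q^{1-1/(2J)}\rfloor,\quad g=9^J.$$

These parameters are covered by Conjecture 1, and time polynomial in $N$ is polynomial in $q$.

Reserve $g$ parts. A *guess* is a choice of one vertex from each reserved part. There are $q^g=\mathrm{poly}(N)$ guesses, and in the planted model exactly one is correct.

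For $a\in[J]$, each set of $a$ unreserved parts defines a *block of level $a$*. It consists of the $q^a$ vertex sets that contain exactly one vertex from each of these parts. The number of blocks of level $a$ is

$$\binom{\kappa-g}{a}=\Omega(q^{a-1/2}),\tag{6}$$

which for $a=J$ is $\Omega(N\sqrt q)$. Let $\mathcal T$ be the union of all blocks, so that $|\mathcal T|=\mathrm{poly}(N)$. In the planted model, let $\eta\in\{0,1\}^{\mathcal T}$ indicate the sets contained in the clique. It has exactly one nonzero entry in each block.

**Lemma 6.** *From a hypergraph and a guess one can compute in polynomial time a symmetric matrix $H\in\{0,1\}^{\mathcal T\times\mathcal T}$ with the following properties.*

- *In the null model, for every guess, the entries on and above the diagonal are independent fair bits.*
- *In the planted model with the correct guess, conditionally on the clique, $H_{TT'}=1$ whenever $\eta_T\eta_{T'}=1$. The other entries on and above the diagonal are independent fair bits.*

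We call $H$ *null* and *planted* in these two cases.

*Proof.* Fix a set $U$ of unreserved vertices with $1\le|U|\le2J$. At most $3^{|U|}\le g$ unordered pairs $\{T,T'\}$, allowing $T=T'$, have union $U$. There are $\binom g{s-|U|}\ge g$ ways to complete $U$ to an $s$-set using guessed vertices. Assign distinct completions to these pairs, and let $H_{TT'}$ indicate whether the assigned set is a hyperedge. Distinct pairs read distinct $s$-sets. For the correct guess, the assigned set lies in the clique exactly when both $T$ and $T'$ do. ∎

The next lemma generates an arbitrary centered spike.

**Lemma 7.** *Let $\lambda\le\log^{-4}N$. Suppose that we are given $N$ centered laws on $[-2,2]$, each with polynomially many atoms, whose variances satisfy $\lambda^2\sum_j\sigma_j^4\le N^{-\varepsilon}$. There is a polynomial-time map that takes $H$ and either aborts or returns a symmetric $N\times N$ matrix $X$, with the following properties.*

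- *If $H$ is null then, conditionally on not aborting, $X$ is GOE.*
- *If $H$ is planted, there is a vector $\xi$ with the given product law such that $(\xi,X)$ is within TV distance $o(1)$ of $(\xi,2\lambda\xi\xi^\top+W)$, where $W$ is an independent GOE matrix.*

*The $o(1)$ term includes the probability of aborting and is uniform over the given laws.*

*Proof.* **Assigning coordinates to blocks.** Let $R=1/(\lambda\log^4N)\ge1$. The hypothesis reads

$$\sum_j\sigma_j^4\le R^2N^{-\varepsilon}\log^8N.$$

In particular $q\sigma_j^2\le R$ for large $N$. Give coordinate $j$ the largest level $a\le J$ for which $q^a\sigma_j^2\le R$.

A coordinate of level $a<J$ has $\sigma_j^2>R/q^{a+1}$. Since $N^{-\varepsilon}\le16q^{-4}$, the total variance at this level is at most

$$\frac{q^{a+1}}R\sum_j\sigma_j^4\le16Rq^{a-3}\log^8N .$$

Pack the coordinates of each level greedily into groups, closing a group once its total variance reaches $R$. Every group has total variance at most $2R$. There are at most $1+16q^{a-3}\log^8N$ groups at level $a<J$, and at most $N$ at level $J$. By (6), each group can be assigned its own block of the same level.

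**Drawing the tables.** Define $B\in\mathbb R^{N\times\mathcal T}$ as follows. If $T$ lies in the block assigned to coordinate $j$, draw $B_{jT}$ independently from the $j$th law. Otherwise set $B_{jT}=0$.

In the planted case let $\xi=B\eta$. Each $\xi_j$ is a single entry of row $j$, at a position independent of $B$. Hence $\xi$ has exactly the required product law.

The variances in $B$ sum to at most $R$ in each row and at most $2R$ in each column. Put

$$x^2=\frac1{2\lambda\log N}=\frac{R\log^3N}2.$$

Lemma 4 gives $\Pr[\|B\|>x]\le\mathrm{poly}(N)\exp(-\Omega(\log^{3/2}N))=o(1)$. We abort if $\|B\|>x$.

**Converting bits to Gaussians.** Let $\zeta=1/\log N$ and let $\varphi$ be the standard normal density. Let $\varphi_1$ be the density of $\mathcal N(\zeta,1)$ conditioned to be at most $1/(2\zeta)$. The excluded event has probability $e^{-\Omega(\log^2N)}$, and $\varphi_1\le(1+o(1))e^{1/2}\varphi\le2\varphi$. Thus $\varphi_0=2\varphi-\varphi_1$ is a density, which can be sampled by rejection from $\varphi$.

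Replace each entry $h$ of $H$ on or above the diagonal by a draw from $\varphi_h$, and add an independent $\mathcal N(0,1)$ to each diagonal entry. Call the resulting symmetric matrix $H'$. A fair bit is mapped exactly to $\mathcal N(0,1)$. So $H'$ is GOE in the null case. In the planted case, given $\eta$, it is within TV distance $o(1)$ of $\zeta\eta\eta^\top$ plus a GOE matrix.

**Applying the tables.** The linear map $M\mapsto BMB^\top/x^2$ is a contraction in the Frobenius norm. Apply it to $H'$ and complete the noise to GOE by Lemma 2(a). The resulting noise is GOE conditionally on $B$ and $\eta$. In the planted case the signal is $(\zeta/x^2)\xi\xi^\top=2\lambda\xi\xi^\top$. ∎

We turn to the removal of the mean. Assume (2), with $\varepsilon<1$ without loss of generality. Since $\Psi\le N$, condition (2) always holds at $t=N^2$, so we may also assume $t\le N^2$. Set

$$K=N^{-\varepsilon}/\lambda^2,\qquad r=\lceil8/\varepsilon\rceil+1,\qquad \ell_i=tN^{-(i-1)\varepsilon/2}.$$

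Condition (2) bounds only the average slope of $\Psi$. The following lemma selects points at which its slope to the right is also small.

**Lemma 8.** *For large $N$ there are $0=t_0<t_1<\dots<t_r\le t$ such that, for every $i\in[r]$,*

$$\frac{\ell_i}4\le t_i-t_{i-1}\le\frac{\ell_i}2,\qquad \Psi(t_i+h)-\Psi(t_i)\le4^iKh\quad\text{for }0\le h\le\frac{\ell_i}2 .$$

*Proof.* Let $t_i$ maximize $\Psi(\tau)-4^iK\tau$ over $[t_{i-1}+\ell_i/4,\ t_{i-1}+\ell_i]$. On this interval $\Psi$ increases by at most $4^{i-1}K\ell_i$. For $i=1$ this follows from (2), and for $i>1$ it follows from the previous step because $\ell_i\le\ell_{i-1}/2$.

Hence $t_i$ lies within $\ell_i/4$ of the left endpoint. The interval therefore contains $[t_i,t_i+\ell_i/2]$, and maximality gives the slope bound. Finally, $t_r\le\sum_i\ell_i/2\le t$. ∎

Put $\delta_i=t_i-t_{i-1}$ and define auxiliary observations

$$y_i=w+z_i/\sqrt{\delta_i},\qquad i\in[r],$$

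with independent standard Gaussian vectors $z_i$. The first $i$ of them are equivalent to one observation $\sqrt{t_i}\,w+z$. Write

$$F=(y_1,\dots,y_r),\qquad \mu_i=\mathbb E[w\mid y_1,\dots,y_i],\qquad \mu=\mu_r,\qquad \xi=w-\mu.$$

Given $F$, the coordinates of $\xi$ are independent, centered and bounded by $2$, and their laws can be computed in polynomial time.

**Lemma 9.** *With high probability,*

$$\lambda^2\sum_j\mathrm{Var}(\xi_j\mid F)^2\le N^{-\varepsilon/2}\qquad\text{and}\qquad\|\mu\|\le\sqrt{\Psi(t)}+\sqrt{(\log N)/\lambda}.\tag{7}$$

*Moreover, let $X_1=\lambda\xi\xi^\top+Z_1$, where $Z_1$ is an independent standard Gaussian symmetric matrix. From $F$ and $X_1$ one can generate in polynomial time a matrix $\tilde Y$ such that $(w,\tilde Y)$ is within TV distance $o(1)$ of $(w,Y)$.*

*Proof.* By Lemmas 3 and 8, the first quantity in (7) has expectation $\lambda^2\Psi'(t_r)\le4^rN^{-\varepsilon}$, so Markov's inequality gives the first bound. The mean and variance of $\|\mu\|^2$ are both at most $\Psi(t)$. Chebyshev's inequality gives $\Pr[\|\mu\|>\sqrt{\Psi(t)}+h]\le1/(4h^2)$, which proves the second.

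Let $\Delta_1=\mu_1$, and let $\Delta_i=\mu_i-\mu_{i-1}$ for $i\ge2$. Then $\mathbb E\|\Delta_1\|^2=\Psi(t_1)$, and orthogonality of martingale increments gives $\mathbb E\|\Delta_i\|^2=\Psi(t_i)-\Psi(t_{i-1})$ for $i\ge2$. By (2) and Lemma 8,

$$\lambda^2\,\mathbb E\|\Delta_i\|^2\le4^{i-1}N^{-\varepsilon}\ell_i.\tag{8}$$

We use the identity

$$ww^\top=\xi\xi^\top-\mu\mu^\top+\sum_{i=1}^r(\Delta_iw^\top+w\Delta_i^\top).\tag{9}$$

For $i<r$, we replace $w$ by $y_{i+1}$ in the $i$th term of the sum. After multiplication by $\lambda$, this introduces the noise

$$\lambda\,\delta_{i+1}^{-1/2}(\Delta_iz_{i+1}^\top+z_{i+1}\Delta_i^\top).\tag{10}$$

Given $w,z_1,\dots,z_i$, this noise is centered Gaussian. Its covariance is determined by $\Delta_i$ and is at most $(4\lambda^2\|\Delta_i\|^2/\delta_{i+1})\,\mathrm{Id}$. By (8) and $\delta_{i+1}\ge\ell_{i+1}/4$, the scalar factor has expectation $O(N^{-\varepsilon/2})$. So w.h.p. it is at most $1/(r-1)$.

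In that case, draw a Gaussian $U_i$ with fresh randomness that completes (10) to covariance $\mathrm{Id}/(r-1)$, and let $E_i$ be the sum of the two. Otherwise abort, and for the analysis let $E_i$ be a fresh Gaussian with that covariance. In both cases, the law of $E_i$ given $w,z_1,\dots,z_i,E_1,\dots,E_{i-1}$ is the same fixed Gaussian. Therefore $E=\sum_{i<r}E_i$ is a standard Gaussian that is independent of $w$.

Output

$$\tilde Y=X_1-\lambda\mu\mu^\top+\sum_{i<r}\big[\lambda(\Delta_iy_{i+1}^\top+y_{i+1}\Delta_i^\top)+U_i\big].$$

By (9), unless we have aborted,

$$\tilde Y=\lambda ww^\top+E+Z_1-\lambda(\Delta_rw^\top+w\Delta_r^\top).$$

By (8), the last term has expected squared Frobenius norm at most $4^rN\ell_r\le4^r/N$. Since $Z_1$ is independent of all the other terms, Lemma 2(c) shows that deleting this term changes the law of $(w,\tilde Y)$ by $o(1)$. What remains is (1), because $E+Z_1$ is GOE and independent of $w$. ∎

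**Proof of Theorem 2.** Suppose that an algorithm violates (3) with probability at least $\delta>0$ for infinitely many $N$. We construct a test for the hypergraph problem whose parameters are those above Lemma 6, with $\varepsilon/2$ in place of $\varepsilon$. The value of $N$, the priors, $\lambda$ and the $t_i$ are advice. For each guess, the test does the following with fresh randomness.

1. Draw $F$ from its marginal law, using a temporary draw of $w$ that is then discarded. Compute $\mu$ and the conditional laws of the $\xi_j$. Abort if the first bound in (7) fails.
2. Apply Lemmas 6 and 7 with these laws to obtain $X$.
3. Split $X$ into two copies by Lemma 2(b), and divide them by $\sqrt2$ to obtain $X_1$ and $X_2$.
4. Generate $\tilde Y$ from $F$ and $X_1$ by Lemma 9. Run the algorithm on $\tilde Y$ to obtain a unit vector $\theta$.

The test accepts if some guess does not abort and gives $\theta^\top X_2\theta\ge\frac12\log N$.

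In the null model, $X_2$ is a standard Gaussian independent of $\theta$, so $\theta^\top X_2\theta\sim\mathcal N(0,1)$. A union bound over the guesses shows that the test accepts with probability at most $q^ge^{-(\log N)^2/8}=o(1)$.

In the planted model, consider the correct guess. Take $\xi$ from Lemma 7 and define $w=\mu+\xi$. Since $\xi$ has the correct conditional law given $F$, the following holds up to TV error $o(1)$: the pair $(w,F)$ has the joint law of Lemma 9, and $X_i=\lambda\xi\xi^\top+Z_i$ with independent standard Gaussians $Z_1,Z_2$.

By Lemma 9, $\theta$ violates (3) with probability at least $\delta-o(1)$. When this happens and (7) holds,

$$|\langle\xi,\theta\rangle|\ge|\langle w,\theta\rangle|-\|\mu\|\ge\sqrt{(\log N)/\lambda}.$$

Then $\theta^\top X_2\theta\ge\log N+\theta^\top Z_2\theta$, where the last term is $\mathcal N(0,1)$. So the test accepts with probability at least $\delta-o(1)$, contradicting Conjecture 1. ∎

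**Proof of Corollary 1.** Attainability is Theorem 1. By the definition of $t_*$ and continuity, there is $t>0$ with $\lambda^2N^{2\varepsilon}\Psi(t)\le t$ and $\Psi(t)\le\rho\,Q(\lambda N^\varepsilon)+1$. Apply Theorem 2, and use $(\log N)/\lambda=o(\rho)$ and $\|w\|^2=(1+o(1))\rho$. ∎

### A.3 Proof of Theorem 3

**Proof of Theorem 3.A.** The sum $\sum_{j\in S}\pi_j$ has mean $D$ and variance at most $D$, so w.h.p. it is at least $5D/6+1$. Condition on such an $S$. The score $\sum_{j\ne i}\pi_jA_{ij}$ has mean at least $5D/6$ for $i\in S$ and mean zero otherwise. It is sub-Gaussian with variance proxy $D$. Each vertex is thus misclassified with probability at most $e^{-D/18}\le N^{-2}$, and a union bound completes the proof. ∎

**Proof of Theorem 3.B.** Assume $\varepsilon<1$ and use the construction of Lemma 6. For large $N$ we have $\pi_j\le N^{-\varepsilon/2}\le1/q$. Give vertex $j$ the largest level $a\le J$ with $q^a\pi_j\le1$.

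Let $n_a$ be the number of vertices of level $a$, and let $\mathcal T_a$ be the union of the blocks of level $a$. For $a<J$ we have $n_a\le q^{2a+2}D\le16q^{2a-2}$, and $n_J\le N$. By (6), $|\mathcal T_a|=\Omega(q^{2a-1/2})$. Hence $n_a=o(|\mathcal T_a|)$ at every level.

Activate each vertex $j$ of level $a$ independently with probability $q^a\pi_j$. Assign the active vertices of that level distinct uniformly random sets $T_j\in\mathcal T_a$. Join two active vertices $i,j$ if $H_{T_iT_j}=1$, and decide all other pairs by fresh fair coins.

If $H$ is null, the resulting graph is $G(N,1/2)$. If $H$ is planted, it is $G(N,1/2)$ with a clique on $S=\{j\text{ active}:\eta_{T_j}=1\}$. Exactly a $q^{-a}$ fraction of $\mathcal T_a$ has $\eta_T=1$. Had the $T_j$ been drawn with replacement, the memberships in $S$ would be independent with probabilities $\pi_j$. By Lemma 5, their actual law differs from this by at most $\sum_a4n_a/|\mathcal T_a|=o(1)$.

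Run a recovery algorithm on this graph for every guess, and accept if it ever returns a clique with at least $h=\lceil\frac12\log^2N\rceil$ vertices. In the null model this has probability at most $q^gN^h2^{-\binom h2}=o(1)$. In the planted model $|S|\ge h$ w.h.p., so the acceptance probability is at least the recovery probability minus $o(1)$. Conjecture 1 implies the claim. ∎

### A.4 Proofs for Section 4

We first show that if $w_j\in\{0,\pm1\}$ and $\pi_j=\Pr[w_j\ne0]$, then

$$\Psi(1)\le6D.\tag{11}$$

Let $\Lambda$ be the likelihood ratio of $w_j+z_j$ under $w_j\ne0$ against $w_j=0$, and let $\mathbb E_0$ denote expectation under $w_j=0$. By convexity, $\mathbb E_0\Lambda^2\le e$. The magnitude of the posterior mean is at most the posterior probability of $w_j\ne0$. If $\pi_j\le1/2$, the second moment of this probability is

$$\mathbb E_0\frac{\pi_j^2\Lambda^2}{1-\pi_j+\pi_j\Lambda}\le2e\pi_j^2 .$$

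Otherwise it is at most $1\le4\pi_j^2$. Summing over $j$ proves (11).

**Proof of Corollary 2.** For recovery, threshold $\sum_{j\ne i}\pi_jY_{ij}$ at $\lambda D/2$. The proof of Theorem 3.A gives error probability at most $e^{-\lambda^2D/18}$ per vertex. For hardness, (11) lets us apply Theorem 2 with $t=1$. It gives $\langle w,\theta\rangle^2=O(D+(\log N)/\lambda)=o(k)$, while $\|w\|^2=(1+o(1))k$. ∎

**Proof of Lemma 1.** Let $\mathbb E_1$ denote expectation given $w_j=1$. Since $\mathbb E\pi_j^2=\mathbb E[\pi_jw_j]$, we have $\mathbb ED=N^\alpha\,\mathbb E_1\pi_j$.

Write $x_j=(\sqrt\beta+u)\sqrt{2\log N}$. Under $\mathbb E_1$, the density of $u$ is proportional to $N^{-u^2}$. The likelihood ratio is $\Lambda(x_j)=N^{\beta+2\sqrt\beta u}$, and $\pi_j$ is within a factor $2$ of $\min\{1,N^{\alpha-1}\Lambda(x_j)\}$. By Laplace's method, the exponent of $\mathbb ED$ is

$$\alpha+\max_u\big[-u^2+\min\{0,\ \alpha-1+\beta+2\sqrt\beta\,u\}\big].$$

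The maximum is attained at $u=\min\{\sqrt\beta,(1-\alpha-\beta)/(2\sqrt\beta)\}>0$, and the expression equals $f$. Markov's inequality gives the upper bound on $D$. When $f>0$, the bound $\mathrm{Var}\,D\le\mathbb ED$ gives concentration.

With signs, the likelihood ratio is $(\Lambda(x_j)+\Lambda(-x_j))/2$. Under $\mathbb E_1$ its second term is stochastically smaller than its first, so $\mathbb ED$ changes by a constant factor. Also,

$$\mathbb ED'=N^\alpha\,\mathbb E_1\big[\pi_j\tanh^2(\sqrt{2\beta\log N}\,x_j)\big].$$

The extra factor is $1-o(1)$ for $u\ge0$, so the exponent is again $f$. The same two inequalities apply to $D'$. ∎

**Proof of Corollary 3.** The normalized sum of $yx$ over the labeled examples is a sufficient statistic for $v$. It is the signed feature model of Lemma 1 in dimension $p$, with $\beta+o(1)$ in place of $\beta$. We condition on the labeled examples.

*Hardness.* Additional data can be ignored, so we may decrease $\varepsilon$ until $2\varepsilon<\alpha-f_+$ and take $n=\lfloor p^{2\alpha-f_+-\varepsilon}\rfloor$. Let $D_0=p^{f_++\varepsilon/2}$. Then $D\le D_0$ w.h.p., $D_0\le n$, and $nD_0=\Theta(k^2p^{-\varepsilon/2})$.

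Put $c=(D_0/n)^{1/4}\le1$ and $\lambda=a/c$. Consider (1) with

$$w=(v,\ cy_1,\dots,cy_{2n}),\qquad N=p+2n\le3p^2,$$

where the $y_i$ are independent uniform signs. The off-diagonal block of $Y$ consists of $2n$ unlabeled examples.

Each label coordinate contributes $c^2\,\mathbb E\tanh^2(c^2+cz)\le2c^4$ to $\Psi(1)$, where $z\sim\mathcal N(0,1)$. With (11), this gives $\Psi(1)\le10D_0$. Moreover,

$$\lambda^2D_0=a^2\sqrt{nD_0}=\Theta(p^{-\varepsilon/4}).$$

Since $D_0\ge1$, both hypotheses of Theorem 2 hold with $t=1$. Every efficiently computed unit vector therefore satisfies w.h.p.

$$\langle w,\theta\rangle^2=O(D_0\,p^{\varepsilon/8}\log p)=o(kp^{-\varepsilon/4}).\tag{12}$$

Taking $\theta$ supported on the first $p$ coordinates proves the claim about estimation.

Suppose that a classifier trained on the labeled data and the first $n$ unlabeled examples has accuracy at least $1/2+\delta$ for a fixed $\delta>0$. By Hoeffding's inequality, w.h.p. its predictions on the other $n$ examples satisfy $\sum_iy_i\hat y_i\ge\delta n$. The vector $\theta=\hat y/\sqrt n$ on these coordinates then has

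$$\langle w,\theta\rangle^2\ge\delta^2c^2n=\Theta(kp^{-\varepsilon/4}).$$

By (12), this happens with probability $o(1)$.

*Tightness.* If $f\le0$, then $n\ge k^2p^\varepsilon$. The second moments $\mathbb Ex_j^2=1+a^2v_j^2$ can all be estimated to within $O(\sqrt{(\log p)/n})=o(a^2)$, which identifies the support. This is the diagonal thresholding of Johnstone and Lu (2009).

If $f>0$, let $\hat v$ be the posterior mean given the labeled data. By Lemma 1 and Chebyshev's inequality, w.h.p. $D'=\|\hat v\|^2=p^{f+o(1)}$ and $\langle\hat v,v\rangle=(1+o(1))D'$. For each $j$, average $x_j\sum_{l\ne j}\hat v_lx_l$ over the unlabeled examples.

Given $v$, each term has mean $(1+o(1))a^2D'v_j$. Its two factors have sub-Gaussian norms $O(1)$ and $O(\sqrt{D'}+aD')=O(\sqrt{D'})$. By Bernstein's inequality, w.h.p. all $p$ averages are within $O(\sqrt{D'(\log p)/n})=o(a^2D')$ of their means. Thresholding their magnitudes at $a^2D'/2$ recovers the support. ∎

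## References

- N. Alon, M. Krivelevich and B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.
- E. Azar and B. Nadler. Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335, 2024.
- J. Barbier, N. Macris and C. Rush. All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation. *NeurIPS*, 2020.
- Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 2014.
- M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
- M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
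- G. Bresler and T. Jiang. Detection-recovery and detection-refutation gaps via reductions from planted clique. *COLT*, 2023.
- M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 1980.
- D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.
- D. Guo, Y. Wu, S. Shamai and S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Transactions on Information Theory*, 2011.
- Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 1997.
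- I. M. Johnstone and A. Y. Lu. On consistency and sparsity for principal components analysis in high dimensions. *Journal of the American Statistical Association*, 2009.
- L. Kučera. Expected complexity of graph partitioning problems. *Discrete Applied Mathematics*, 1995.
- M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probability Theory and Related Fields*, 2019.
- T. Lesieur, F. Krzakala and L. Zdeborová. Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. *Journal of Statistical Mechanics*, 2017.
- Z. Li. Algorithmic contiguity from low-degree heuristic II: predicting detection-recovery gaps. arXiv:2604.17410, 2026.
- Y. Luo and A. R. Zhang. Open problem: average-case hardness of hypergraphic planted clique detection. *COLT*, 2020.
- Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.
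- A. Montanari and A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996, 2022.
- T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.
- Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. *IEEE Transactions on Information Theory*, 2018.
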